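# Exact Learning of Read-$r$ DNF from Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

Bentov proved that read-once DNF formulas can be learned exactly, with polynomially many prediction mistakes, when the examples follow a uniform random walk on the boolean cube. He conjectured the same for read-twice DNF.

We show that read-$r$ DNF formulas on $n$ variables can be learned exactly in this model with $n^{O(1)}r^{O(\log\log r)}$ mistakes and $poly(n,r)$ time per trial. The mistake bound is polynomial for every constant $r$, and indeed for $r\le n^{O(1/\log\log n)}$. It is $n^{O(\log\log n)}$ for arbitrary DNF formulas of polynomial size. Our learner updates its state after correct predictions as well as after mistakes, as the model permits.

We also give conditional evidence that the exponent $\log\log r$ is needed. A learner whose mistakes and time per trial were both $n^{O(1)}r^{o(\log\log r)}$ would predict $L$-juntas on $L^{3/2}$ variables from uniform examples in time $L^{o(L)}$.

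## Abbreviations and Notations

| Notation | Meaning |
|---|---|
| $\log$ | Logarithm to base 2 |
| $X_n$, $\mu$ | $\{0,1\}^n$ and its uniform measure |
| $e_j$ | The $j$th unit vector |
| $\chi_S$ | The parity $(-1)^{\sum_{i\in S}x_i}$ |
| read-$r$ DNF | DNF in which each variable occurs at most $r$ times |
| $Q$ | $n\,r^{\log\log r}$, for $r\ge4$ |

# Chapter 1. Introduction and Overview

## 1.1 Introduction

An online learner receives a stream of inputs, guesses the value of an unknown function on each, and is told when it has guessed wrong. Exact learning requires the total number of wrong guesses to be small although the stream never ends. Every input eventually appears, so the learner must account even for the parts of the target that have exponentially small measure.

We study this task for DNF formulas when consecutive inputs are generated by a random walk. Our parameter is the number of times that a variable may occur in the formula.

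## 1.2 Learning Models

In Littlestone's Online model [L88] an adversary selects the inputs. In the UROnline model they are independent and uniform. In the URWOnline model [BFH95] they follow a uniform random walk, so that each input differs from its predecessor in at most one random bit. Each of these models limits the number of mistakes and the time spent on one trial. None of them limits the number of trials.

We call a learner *conservative* if a correct prediction leaves its state unchanged. This is an additional restriction and is not part of the models (see [Be09, Chapter 6 and Appendix A]).

## 1.3 Previous Results

Bartlett, Fischer and Höffgen [BFH95] learned boolean threshold functions, 2-term DNF and 2-term ring-sum expansions exactly from a walk. Bshouty and Bentov [BB06, Be09] learned $O(\log n)$-juntas and read-once DNF in the URWOnline model with polynomially many mistakes. The read-once result is the main theorem of [Be09], and the read-twice case is conjectured there.

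The thesis [Be09] also identifies an obstacle at read three. Suppose that a read-3 learner is conservative and can be supplied with terms of the target in advance. Then all DNF formulas are UROnline learnable. For general polynomial-size DNF, the best published bound that we know for exact learning from a walk is $2^{\tilde O(n^{1/3})}$, inherited from the adversarial setting [KS01].

More is known about approximate learning. Bshouty, Mossel, O'Donnell and Servedio [BMOS03] learn DNF from a walk to error $\varepsilon$ in time polynomial in $1/\varepsilon$. Extensions appear in [R06, JW14]. This guarantees error $t^{-\alpha}$ after $t$ trials for some constant $\alpha<1$, which does not yield a polynomial mistake bound. Feldman [F07] obtains running time nearly linear in $1/\varepsilon$, but uses membership queries. The error reduction of Bshouty and Gavinsky [BG02] starts from a distribution-free learner.

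## 1.4 Our Results

**Theorem 1.** There is a randomized URWOnline learner which, given $n$ and $r\ge4$, has the following properties for every read-$r$ DNF $f$ on $X_n$ and every starting point of the walk.

- It spends $(nr)^{O(1)}$ time per trial and uses $Q^{O(1)}$ memory, where $Q=n\,r^{\log\log r}$.
- For every $\delta\in(0,1/2]$, with probability at least $1-\delta$ it makes at most $Q^{O(1)}\log\frac1\delta$ mistakes in the entire infinite sequence of trials, and its final hypothesis is equivalent to $f$.

All implied constants are absolute. A DNF with $t$ terms is read-$t$, so we obtain the following.

**Corollary 1.** Read-$r$ DNF is URWOnline learnable with a polynomial mistake bound for $r\le n^{O(1/\log\log n)}$. In particular this holds for read-twice and read-3 DNF. Arbitrary $t$-term DNF formulas are learnable with $n^{O(1)}t^{O(\log\log t)}\log\frac1\delta$ mistakes and $poly(n,t)$ time per trial.

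Our learner is not conservative, so the read-3 obstacle of [Be09] does not apply to it. Its hypotheses are conjunctions of DNF formulas. The exponent of the polynomial is very large, and for $r=1$ the bound of [Be09] is better.

Theorem 1 rests on an approximate learner whose entire running time is linear in $1/\varepsilon$.

**Theorem 2.** Let $r\ge4$ and $2^{-n-1}\le\varepsilon\le1/2$. There is an algorithm that observes a labelled uniform random walk for a read-$r$ DNF $f$ and outputs a hypothesis $h$ of size $(nr)^{O(1)}$. With probability at least $1-1/(nr)$, $\mu(h\ne f)\le\varepsilon$. The running time and the number of trials are $Q^{O(1)}/\varepsilon$, and the memory is $Q^{O(1)}$.

Theorem 3, in Chapter 5, shows that replacing $O(\log\log r)$ by $o(\log\log r)$ would give an unexpectedly fast algorithm for juntas. It makes no assumption about the internal structure of the learner.

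Several of our tools have earlier sources.

- The conversion of a walk into noisy pairs, and the sieve in Lemma 3, are adapted from [BMOS03]. We need them conditioned on a set of exponentially small measure.
- Intersecting a few positive examples to approach a term comes from [DDS15]. See also [ANPS25], where a DNF is likewise assembled from individually useful terms.
- Conditioning on logarithmically many variables to expose a subcube is related to [CM19].
- Searches with logarithmic depth and polylogarithmic branching appear in [AFK13, BLQT21].
- Our count of biased literals is the entropy argument of [IMR14].
- Theorem 3 develops the padding construction of [Be09, Chapter 6].

## 1.5 Outline

Chapter 2 fixes the model and parameters. Chapter 3 shows how to find one useful term, and Chapter 4 derives Theorems 1 and 2. Chapter 5 gives the conditional lower bound, and Chapter 6 lists open questions. The sampling procedure is in Appendix A.

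# Chapter 2. Definitions and Models

## 2.1 Boolean Functions

A *term* is a consistent set of literals, interpreted as their conjunction. Thus $P\cup P'$ is the conjunction of $P$ and $P'$. For $G\subseteq X_n$ we write $G\wedge P$ for the points of $G$ that satisfy $P$, and $\mu(P\mid G)=\mu(G\wedge P)/\mu(G)$. For a term $Y$, $\chi_Y$ is the parity of its variables.

The *boundary* of $G$ in direction $j$ is
$$\partial_jG=\{x\in G: x\oplus e_j\notin G\}.$$
We write $\hat G(S)=\mathrm E[1_G\chi_S]$, so that $\sum_S\hat G(S)^2=\mu(G)$.

**Lemma 1** ([LMN93]). If $G$ is decided by an unbounded fan-in AND/OR circuit over literals, of size $M$ and depth $D$, then $\sum_{|S|>t}\hat G(S)^2\le 2M\,2^{-t^{1/D}/20}$.

## 2.2 The URWOnline Model

The first input is arbitrary. Given the current input $x$, the next one is uniform among $x,x\oplus e_1,\dots,x\oplus e_n$. At each trial the learner predicts $f(x)$ and is told whether it erred. It therefore knows the label of every past input.

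## 2.3 Parameters

Increasing $r$ only enlarges the class, so we assume that $r$ exceeds a sufficiently large absolute constant. In Chapters 3 and 4 we use
$$s=nr,\qquad k=\lceil\log(s/\varepsilon)\rceil,\qquad d=k^{12},\qquad \rho=1-1/d,$$
$$\Delta=32rd,\qquad m=\lceil5\log\Delta\rceil,\qquad \gamma=s^{-2^{18}},\qquad \beta=\gamma/(6s).$$
The target has at most $s$ distinct terms, and
$$s\le Q,\qquad \log s\le k\le s/4,\qquad 2^k\le2s/\varepsilon,\qquad \Delta\le s^{14}\le 1/\beta,\qquad m\le71\log s.$$

## 2.4 Sampling from the Walk

A *noisy pair* $(x,y)$ consists of a uniform $x$ and a point $y$ obtained by replacing each bit of $x$, independently with probability $1/d$, by a fresh fair bit. A *$j$-sample* is a noisy pair together with the values of $f$ at $x$, $y$, $x\oplus e_j$ and $y\oplus e_j$.

**Lemma 2.** From any position of the walk, a $j$-sample independent of the past can be obtained in expected time $s^{O(1)}$. With probability at least $1-2^{-2s}$ the time is at most a fixed bound $s^{O(1)}$.

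The proof is in Appendix A. The algorithms below access the walk only through this lemma. In particular, a labelled uniform point is the first component of a $j$-sample.

# Chapter 3. Finding One Term

## 3.1 The TERM Algorithm

Call a pair of sets
$$A=\{x:f(x)=1,\ g(x)=0\},\qquad B=\{x:f(x)=0,\ h(x)=1\}$$
*admissible* if the following hold:

- $g$ is a known DNF with at most $s/\gamma$ terms;
- $h$ is a known conjunction of at most $k+1$ such DNFs;
- $\mu(A),\mu(B)\ge2^{-k-1}$.

We seek a term that covers a noticeable part of $A$ and a much smaller part of $B$. A single point of these sets may cost about $2^k$ trials. We can therefore afford only $Q^{O(1)}$ such points, but we can afford $2^kQ^{O(1)}$ steps of computation.

Let $\mathcal G$ consist of $A$, $B$ and all the sets $\partial_jA$, $\partial_jB$. For each $G\in\mathcal G$, a $j$-sample with the appropriate $j$ determines whether $x\in G$ and whether $y\in G$. For any term $P$, the set $H=G\wedge P$ has a circuit of depth at most 4 and size $s^{O(1)}=2^{O(k)}$. Lemma 1 gives
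$$\sum_{|R|>d}\hat H(R)^2\le 2^{O(k)}2^{-k^3/20}\le2^{-k^2}.\tag{3.1}$$

**Definition 1.** Let $P$ be a term and $Y$ a nonempty term on variables outside $P$. We call $P\to P\cup Y$ a *step in $G$* if
$$\mu(P\mid G)\ge\beta\qquad\text{and}\qquad\big|\mathrm E[\chi_Y\mid G\wedge P]\big|\ge(3m)^{-|Y|}.$$
A term is *reachable from $P$ in $G$* if it is obtained from $P$ by zero or more steps that add at most $m$ literals in total.

The algorithm uses two enumeration procedures, whose guarantees are proved in Section 3.2.

**Lemma 3.** Let $G\in\mathcal G$. After a preparation taking time $2^kQ^{O(1)}$, one can enumerate, for any given term $P_0$ and without further samples, a list $\mathcal R_G(P_0)$ in time $2^{k/4}Q^{O(1)}$. The memory is $Q^{O(1)}$. If $\mu(G)\ge2^{-k}/s$, then with probability at least $1-2^{-s}$, for every $P_0$ the list contains all terms reachable from $P_0$ in $G$.

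**Lemma 4.** Given a term $V$ with $|V|\le208k$ and $s^4$ independent uniform points of $A$, one can enumerate a list $\mathcal L(V)$ of subterms of $V$ in time $2^{k/2}s^{O(1)}$ and memory $s^{O(1)}$. For any fixed $V$ and any fixed term $T$ with $\mu(T\mid A)\ge1/(2s)$, with probability at least $1-2^{1-s}$ some $C\in\mathcal L(V)$ satisfies
$$T\cap V\subseteq C\qquad\text{and}\qquad\mu(C\cup T\mid A)\ge4\gamma.$$

> **TERM$(A,B)$**
>
> 1. For each $G\in\mathcal G$, run the preparation of Lemma 3. Also draw $2s2^kN_0$ uniform points, where $N_0=\lceil s^3/\beta^2\rceil$, and keep the first $N_0$ that lie in $G$. Let $\tilde\mu(\cdot\mid G)$ denote frequency among the kept points. In the same way, collect $s^4$ further points of $A$ for Lemma 4. If too few points are found for a boundary set, discard that set. If too few are found for $A$ or $B$, fail.
> 2. For every remaining boundary set $G$ and every $P\in\mathcal R_G(\emptyset)$:
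>    - (a) Let $V$ be the set of literals whose frequency exceeds $0.7$ among the kept points of $G\wedge P$. Skip $P$ if there are no such points or if $|V|>208k$.
>    - (b) For every $C\in\mathcal L(V)$ and every $C'\in\mathcal R_B(C)$, return $C'$ if $\tilde\mu(C'\mid A)\ge2\gamma$ and $\tilde\mu(C'\mid B)\le2\beta$.
> 3. Fail.

*Figure 3.1: The TERM algorithm.*

## 3.2 Complexity of TERM

The three nested enumerations cost $2^{k/4}\cdot2^{k/2}\cdot2^{k/4}\,Q^{O(1)}$, and no list needs to be stored. Hence TERM takes time $2^kQ^{O(1)}$ and memory $Q^{O(1)}$.

**Proof of Lemma 3.** If $k\ge(\log s)^3$, list all extensions of $P_0$ by at most $m$ literals. There are at most $(2n+1)^m\le2^{71(\log s)^2}\le2^{k/4}$ of them.

Assume from now on that $k<(\log s)^3$. Then
$$k^{O(m)}=Q^{O(1)}.\tag{3.2}$$
To see this, note that $m=O(\log r+\log k)$ and $k^{\log k}\le s$. If $\log s\le(\log r)^2$, then $k^{\log r}\le r^{6\log\log r}$. Otherwise $k^{\log r}\le(\log s)^{3\sqrt{\log s}}\le s$.

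For the analysis, suppose that $\mu(G)\ge2^{-k}/s$. Let $P$ satisfy $\mu(P\mid G)\ge\beta$, and put $H=G\wedge P$. Define
$$W_H(S)=\frac1{\mu(H)}\sum_{R\supseteq S}\rho^{|R|}\hat H(R)^2,\qquad\tau_a=(12m)^{-2a}.$$

*Few sets have large weight.* The quantity $W_H(S)$ does not increase when $S$ grows. Since $\binom wi\rho^{w-i}(1-\rho)^i\le1$, we have $\binom wi\rho^w\le d^i$. Parseval's identity then gives
$$\sum_{|S|=i}W_H(S)\le d^i.\tag{3.3}$$

*Steps have large weight.* Suppose that $1\le|S|=a\le m$ and $|\hat H(S)|\ge(3m)^{-a}\mu(H)$. Consider
$$F(x)=\sum_{R\supseteq S}\hat H(R)\chi_R(x)=2^{-a}\sum_{U\subseteq S}(-1)^{|U|}\,1_H\Big(x\oplus\bigoplus_{i\in U}e_i\Big).$$
Its support has measure at most $2^a\mu(H)$. By Cauchy–Schwarz,
$$(3m)^{-a}\mu(H)\le|\hat F(S)|\le\|F\|_1\le\sqrt{2^a\mu(H)}\,\|F\|_2.$$
Thus $\|F\|_2^2\ge(18m^2)^{-a}\mu(H)\ge2^{-O(k\log k)}$. By (3.1), at least half of this weight lies on sets of size at most $d$, where $\rho^{|R|}\ge1/4$. Therefore
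$$W_H(S)\ge\tfrac18(18m^2)^{-a}\ge\tau_a.\tag{3.4}$$

*The weights can be estimated.* Put $\sigma_i=(-1)^{x_i+y_i}$. A noisy pair takes the value $(x,y)$ with probability $4^{-n}\prod_i(1+\rho\sigma_i)$. Expanding this product gives
$$W_H(S)=\mathrm E\Big[1_H(y)\prod_{i\in S}\frac{\rho\sigma_i}{1+\rho\sigma_i}\ \Big|\ x\in H\Big].$$
The variable inside the expectation has absolute value at most $d^{|S|}$.

Let $N=\lceil s^2d^{2m}/(\beta\tau_m^2)\rceil$, which is $Q^{O(1)}$ by (3.2). The preparation draws $2s2^kN$ samples and stores the first $N$ with $x\in G$, each with the bit $1_G(y)$.

Apply Chernoff's and Hoeffding's inequalities, with a union bound over the at most $6^n$ pairs $(P,S)$. With probability at least $1-2^{-s}$, all of the following hold:

- $N$ pairs are stored;
- every $P$ with $\mu(P\mid G)\ge\beta$ is satisfied by $x$ in at least $\beta N/2$ of them;
- for all such $P$ and all $|S|\le m$, the empirical value of $W_{G\wedge P}(S)$ is within $\tau_m/4$ of the true value.

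*The enumeration.* Given $P$ and $a\le m$, let $\mathcal F_0=\{\emptyset\}$. For $i=1,\dots,a$, extend the members of $\mathcal F_{i-1}$ by one new variable outside $P$. Let $\mathcal F_i$ consist of the extensions with estimated weight at least $3\tau_a/4$. Abandon this choice of $(P,a)$ if no stored $x$ satisfies $P$, or if some $|\mathcal F_i|$ exceeds $2d^a/\tau_a$. Otherwise declare $P\cup Y$ a *child* of $P$ whenever the variable set of $Y$ lies in $\mathcal F_a$.

When $\mu(P\mid G)\ge\beta$ and the estimates are accurate, (3.3) shows that we do not abandon. By (3.4) and monotonicity, every step from $P$ that adds $a$ literals then leads to a child.

In all cases, $P$ has at most $\kappa^a$ children that add $a$ literals, where $\kappa=4d(12m)^2=k^{O(1)}$. Let $\mathcal R_G(P_0)$ list $P_0$ and all its descendants that add at most $m$ literals. An integer $b$ has at most $2^b$ compositions, so the search has at most $\sum_{b\le m}(2\kappa)^b=k^{O(m)}$ nodes. Each node takes time $Q^{O(1)}$, and (3.2) completes the proof. □

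**Proof of Lemma 4.** Put
$$v=208k,\qquad t=\Big\lceil\frac{k}{16\log s}\Big\rceil,\qquad q=2^{-16},\qquad u=\frac{4v}t\le13312\log s.$$
For each $t$-tuple of the given points, let $V'$ be the set of literals of $V$ that all $t$ points satisfy. List $V'\setminus W$ for every $W\subseteq V'$ with $|W|\le2qv+u$.

There are at most $s^{4t}\le s^42^{k/4}$ tuples. For each tuple, the number of sets $W$ is at most
$$(1+q)^vq^{-2qv-u}\le2^{34qv}q^{-u}\le2^{k/4}s^{O(1)}.$$
This proves the resource bounds.

Let $\mathcal D$ be the uniform distribution on $A\wedge T$, and let $p_\ell$ be the probability that it falsifies the literal $\ell$. Draw a tuple and a further point $x$ independently from $\mathcal D$. Let $\nu(x)$ count the literals of $V'$ that $x$ falsifies. Then
$$\mathrm E[\nu(x)]=\sum_{\ell\in V}p_\ell(1-p_\ell)^t\le v/t.$$
Call a tuple from $A\wedge T$ *good* if $\mathrm E_x[\nu(x)]\le2v/t$. A random tuple is good with probability at least $1/2$.

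Except with probability $2^{-s}$, at least $s^2\ge st$ of the given points satisfy $T$. They form $s$ independent tuples, so a good tuple is available except with total probability $2^{1-s}$.

Fix a good tuple. Then $T\cap V\subseteq V'$, and at least half of the points $x\sim\mathcal D$ have $\nu(x)\le u$. Form $W$ by including each literal of $V'\setminus T$ independently with probability $q$.

Consider a point $x$ with $\nu(x)\le u$. The literals of $V'$ that it falsifies lie outside $T$, so they all enter $W$ with probability at least $q^u$. Independently, with probability at least $1/2$, at most $2qv$ other literals enter $W$.

By averaging, there is a set $W\subseteq V'\setminus T$ with $|W|\le2qv+u$ such that $C=V'\setminus W$ has $\mathcal D$-probability at least $q^u/4$. This $C$ is listed and contains $T\cap V$. Finally,
$$\mu(C\cup T\mid A)\ge q^u/(8s)\ge4\gamma.\qquad\square$$

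## 3.3 Correctness of TERM

A term of $f$ may cover only about a $1/s$ fraction of $A$. We first show that most of such a term is far more frequent on one of the boundary sets. This is what allows the exponent in Theorem 1 to depend on $r$ alone.

**Lemma 5.** There are a term $T$ of $f$, a subterm $T_0\subseteq T$ and a boundary set $G\in\mathcal G$ such that
$$\mu(T\mid A)\ge\frac1{2s},\qquad\mu(G)\ge\frac{2^{-k}}s,\qquad\mu(T_0\mid G)\ge\frac1\Delta,\qquad|T\setminus T_0|\le\log\Delta.$$

**Proof.** Let $\varphi$ be the disjunction of those terms $T$ of $f$ for which $\mu(T\mid A)\ge1/(2s)$. Then $\mathrm E[\varphi\mid A]\ge1/2$ and $\mathrm E[\varphi\mid B]=0$. Hence some $D\in\{A,B\}$ satisfies
$$\big|\mathrm E[\varphi\mid D]-\mathrm E[\varphi]\big|\ge1/4.$$
By (3.1), the total boundary of $D$ is small relative to $D$:
$$\sum_j\mu(\partial_jD)=2\sum_S|S|\hat D(S)^2\le2d\,\mu(D)+2n2^{-k^2}\le4d\,\mu(D).\tag{3.5}$$

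Let $\varphi_j=\mathrm E[\varphi\mid x_1,\dots,x_j]$ and $\psi_j=\varphi_j-\varphi_{j-1}$. Then
$$\psi_j(x)=\tfrac12\big(\varphi_j(x)-\varphi_j(x\oplus e_j)\big).$$
So $|\psi_j|\le1/2$, and flipping $x_j$ changes the sign of $\psi_j$. The set $D\setminus\partial_jD$ is invariant under this flip, so $\psi_j$ sums to zero on it. Since $\sum_j\psi_j=\varphi-\mathrm E[\varphi]$, we obtain
$$\frac{\mu(D)}4\le\sum_j\mathrm E\big[1_{\partial_jD}\,|\psi_j|\big].$$

The indices with $\mu(\partial_jD)<\mu(D)/(4n)$ contribute at most $\mu(D)/8$ to the sum. By (3.5), there is therefore an index $j$ for which $G=\partial_jD$ satisfies
$$\mu(G)\ge\frac{\mu(D)}{4n}\ge\frac{2^{-k}}s,\qquad\mathrm E\big[\,|\psi_j|\ \big|\ G\big]\ge\frac1{32d}.$$

Let $T_{<j}$ be the part of $T$ on the variables $x_1,\dots,x_{j-1}$. Flipping $x_j$ can change $\varphi$ only if some term containing that variable has all its other literals satisfied. Consequently
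$$|\psi_j(x)|\le\sum_T2^{-|T\setminus T_{<j}|}\,1[x\text{ satisfies }T_{<j}],$$
where the sum ranges over the at most $r$ terms of $\varphi$ containing $x_j$ or $\bar x_j$. One of these terms has
$$2^{-|T\setminus T_{<j}|}\,\mu(T_{<j}\mid G)\ge\frac1{32rd}=\frac1\Delta.$$
Both factors on the left are at most 1, so $T_0=T_{<j}$ has the required properties. □

The next lemma produces a step whenever a short term is noticeably too frequent or too rare.

**Lemma 6.** Let $H$ be nonempty, and let $Z$ be a term with $|Z|\le m$ and $\big|2^{|Z|}\mu(Z\mid H)-1\big|\ge1/2$. Then some nonempty $Y\subseteq Z$ satisfies $|\mathrm E[\chi_Y\mid H]|\ge(3m)^{-|Y|}$.

**Proof.** We have $2^{|Z|}1_Z=1+\sum_{\emptyset\ne Y\subseteq Z}\pm\chi_Y$. If no such $Y$ existed, the deviation would be at most $(1+\frac1{3m})^m-1\le e^{1/3}-1<1/2$. □

We first apply this to terms that are too frequent.

**Lemma 7.** If $\mu(T_0\mid G)\ge1/\Delta$, then some $P\subseteq T_0$, reachable from $\emptyset$ in $G$, has the following property: at most $3\log\Delta$ literals $\ell\in T_0$ satisfy $\mu(\ell\mid G\wedge P)\le3/4$.

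**Proof.** Starting from $P=\emptyset$, we maintain
$$P\subseteq T_0,\qquad\mu(P\mid G)\le(3/4)^{|P|/2}.$$
These conditions imply $\mu(P\mid G)\ge1/\Delta\ge\beta$ and $|P|\le2\log\Delta/\log(4/3)\le m$.

Put $H=G\wedge P$, and suppose that $P$ lacks the stated property. Choose a set $U\subseteq T_0$ of $\lfloor3\log\Delta\rfloor+1$ literals, each with conditional probability at most $3/4$. Then $U$ is disjoint from $P$, $|U|\le m$, and
$$\mu(U\mid H)\ge1/\Delta>(3/4)^{|U|}.$$

Let $Z\subseteq U$ be inclusion-minimal with $\mu(Z\mid H)>(3/4)^{|Z|}$. By the choice of $U$, $|Z|\ge2$. Minimality gives $\mu(Y\mid H)\le(3/4)^{|Y|}$ for $Y\subsetneq Z$, and hence also $\mu(Z\mid H)\le(3/4)^{|Z|-1}$. It follows that
$$\mu(Y\mid H)\le(3/4)^{|Y|/2}\qquad\text{for every }Y\subseteq Z.$$

Since $2^{|Z|}\mu(Z\mid H)>9/4$, Lemma 6 supplies a step $P\to P\cup Y$ with $Y\subseteq Z$. This step preserves both conditions. Each step enlarges $P$, so the process ends at a term with the stated property. □

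We next apply Lemma 6 to terms that are too rare. A term of $f$ is never satisfied on $B$, and this lets us supply literals that are still missing.

**Lemma 8.** Let $T$ be a term of $f$. Let $C$ be a term consistent with $T$, with $|T\setminus C|\le m$. Then some $C'\subseteq C\cup T$, reachable from $C$ in $B$, satisfies $\mu(C'\mid B)<\beta$.

**Proof.** Start with $P=C$. While $\mu(P\mid B)\ge\beta$, the term $Z=T\setminus P$ has $\mu(Z\mid B\wedge P)=0$. Lemma 6 then supplies a step that adds literals of $Z$. At most $m$ literals are available, so the process ends. □

**Lemma 9.** If $(A,B)$ is admissible, then with probability at least $1-s2^{-s}$, TERM$(A,B)$ returns a term $C'$ with $\mu(C'\mid A)\ge\gamma$ and $\mu(C'\mid B)\le3\beta$.

**Proof.** Take $T$, $T_0$ and $G$ from Lemma 5, and $P$ from Lemma 7.

By the Chernoff and Hoeffding bounds, except with probability $2^{-s}$, enough points are collected for $A$, $B$ and $G$, and the frequencies of all $3^n$ terms on these three sets are accurate to within $\beta/100$. Assume this, and assume that Lemma 3 succeeds for $G$ and $B$. Any term that passes the test in step 2(b) then has the required properties. It remains to show that some term passes.

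The term $P$ is listed in $\mathcal R_G(\emptyset)$. Since $\mu(P\mid G)\ge\beta$, the frequencies in step 2(a) are accurate to within $1/30$. Thus the set $V$ computed for $P$ contains every literal of conditional probability above $3/4$, and only literals of conditional probability at least $2/3$. In particular,
$$|T\setminus V|\le\log\Delta+3\log\Delta\le m.$$

A bit that takes one value with probability at least $2/3$ has entropy at most $1-1/13$. Subadditivity of entropy for the uniform distribution on $G\wedge P$ gives
$$\frac{|V|}{13}\le\log\frac1{\mu(G\wedge P)}\le\log(2^ks\Delta)\le16k.$$
Hence $|V|\le208k$, and $P$ is not skipped.

The points used in Lemma 4 are independent of $V$. Except with probability $2^{1-s}$, the list $\mathcal L(V)$ therefore contains a term $C\supseteq T\cap V$ with $\mu(C\cup T\mid A)\ge4\gamma$. Such a $C$ is consistent with $T$ and has $|T\setminus C|\le m$.

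By Lemma 8, $\mathcal R_B(C)$ contains a term $C'\subseteq C\cup T$ with $\mu(C'\mid B)<\beta$. Also $\mu(C'\mid A)\ge\mu(C\cup T\mid A)\ge4\gamma$. This term passes the test. The failure probabilities sum to less than $s2^{-s}$. □

# Chapter 4. Learning Read-$r$ DNF

## 4.1 The APPROX Algorithm

To *test* a set, draw $s^22^k$ uniform points, and call the set *large* if at least $s^2$ of them belong to it. Except with probability $2^{-s}$, a set called large has measure at least $2^{-k-1}$, and a set not called large has measure less than $2^{1-k}$.

> **APPROX$(\varepsilon)$**
>
> 1. $h\leftarrow1$.
> 2. For at most $k+1$ rounds, while $B=\{f=0,\ h=1\}$ tests large:
>    - (a) $g\leftarrow0$.
>    - (b) At most $s/\gamma$ times, while $A=\{f=1,\ g=0\}$ tests large, set $g\leftarrow g\vee\mathrm{TERM}(A,B)$.
>    - (c) $h\leftarrow h\wedge g$.
> 3. Output $h$.
>
> If TERM fails, or a sample exceeds the time bound of Lemma 2, stop and output the constant 0.

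*Figure 4.1: The APPROX algorithm.*

## 4.2 Correctness of APPROX

**Proof of Theorem 2.** There are $s^{O(1)}$ tests and calls to TERM. The running time is therefore $2^kQ^{O(1)}=Q^{O(1)}/\varepsilon$, the memory is $Q^{O(1)}$, and $h$ has size $s^{O(1)}$. Fewer than $2^s$ samples are drawn, so the probability that any of them exceeds its time bound is at most $2^{-s}$.

As long as the tests are correct, every call to TERM receives an admissible pair. By Lemma 9, the probability that anything goes wrong is at most $s^{O(1)}2^{-s}\le1/s$. Assume that nothing does.

Each iteration of step 2(b) multiplies $\mu(A)$ by at most $1-\gamma$. However this loop ends, we have $\mu(A)<2^{1-k}$, because $(1-\gamma)^{s/\gamma}\le e^{-s}$. Moreover,
$$\mu(g=1\mid B)\le\frac s\gamma\cdot3\beta=\frac12.$$
Each round thus at least halves $\mu(B)$, and rejects positive points of total measure less than $2^{1-k}$.

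However step 2 ends, we have $\mu(B)<2^{1-k}$. The total error is at most $(k+2)2^{1-k}\le\varepsilon$. □

## 4.3 The Online Learner and the Analysis for $\delta$

APPROX can be run in the background of the online process. When it requests a sample, the learner applies Lemma 2 to the next trials. At any other trial, the learner performs one step of APPROX's computation. Lemma 2 works from any position of the walk, so the trials that pass during computation do no harm.

Choose an integer $t_0=Q^{O(1)}$ such that APPROX$(2^{-i})$, run in this way, finishes within $2^it_0$ trials for every $1\le i\le n+1$. Put
$$M=4(n+1)\big(n(n+1)+4t_0\big)=Q^{O(1)}.$$

> **READ-DNF-L**
>
> 1. Begin an *attempt*, with $h_0\equiv0$.
> 2. For $i=1,\dots,n+1$, run *phase $i$* for exactly $2^it_0$ trials. During the phase, predict with $h_{i-1}$ and compute $h_i=\mathrm{APPROX}(2^{-i})$ in the background.
> 3. From then on, predict with $h_{n+1}$.
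>
> Whenever the current attempt has made $M+1$ mistakes, return to step 1.

*Figure 4.2: The READ-DNF-L algorithm.*

**Proof of Theorem 1.** The bounds on time per trial and on memory follow from the construction.

The transition operator of the walk has eigenvalue $1-2|S|/(n+1)$ on $\chi_S$. For $S\ne\emptyset$ its absolute value is at most $1-2/(n+1)$. After $t\ge n(n+1)$ steps from any start, each point therefore has probability at most
$$2^{-n}\big(1+2^ne^{-2t/(n+1)}\big)\le2\cdot2^{-n}.$$

Consider one attempt, conditioned on everything before it, and ignore the restart rule for the moment. Let $\mathcal E_i$ be the event $\mu(h_i\ne f)\le2^{-i}$. The event $\mathcal E_0$ always holds. By Theorem 2, all the events $\mathcal E_i$ hold with probability at least $1-(n+1)/s\ge3/4$.

Let $M_i$ be the number of mistakes in phase $i$. The hypothesis $h_{i-1}$ is fixed before this phase starts, so
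$$\mathrm E[M_i1_{\mathcal E_{i-1}}]\le n(n+1)+2\cdot2^{-(i-1)}\cdot2^it_0=n(n+1)+4t_0.$$
By Markov's inequality, $\sum_iM_i1_{\mathcal E_{i-1}}\le M$ with probability at least $3/4$.

With probability at least $1/2$, both conclusions hold. The phases then incur at most $M$ mistakes in total. Also $\mu(h_{n+1}\ne f)<2^{-n}$, which forces $h_{n+1}\equiv f$. Such an attempt is never restarted.

With probability at least $1-\delta$, the learner thus settles on $f$ within $\lceil\log\frac1\delta\rceil$ attempts. Each attempt makes at most $M+1$ mistakes. □

## 4.4 Extension: Unknown $r$

Given $\delta$, use the guesses $r'=4,8,16,\dots$, and allow $\lceil\log\frac1\delta\rceil$ attempts for each. The resource bounds of an attempt depend only on its guess, whether or not the guess is valid.

With probability at least $1-\delta$, the learner never passes the first guess $r'\ge r$, and the bounds of Theorem 1 hold. An attempt that is never restarted ends with $f$ almost surely, since the walk visits every point infinitely often.

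# Chapter 5. URWOnline Limitations

Can the factor $\log\log r$ be removed from the exponent? We show that a learner without it would learn DNF formulas on few variables from independent examples much faster than is now known.

As in [Be09], we make the target constant outside a sparse set. We take that set to be a random code with sparse parity checks. It is dense enough that the whole walk can be simulated, so we need no assumption on how the learner treats correct predictions. The notation in this chapter is independent of Section 2.3.

**Theorem 3.** Let $L$ be sufficiently large, and let $M$ be an integer with $2^L\le M\le L^L$. Suppose that a URWOnline learner, on every DNF with at most $4^L$ terms over at most $L^2$ variables, takes time at most $M$ per trial and makes at most $M$ mistakes with probability at least $0.99$.

Then there is a randomized algorithm with running time $M^{O(1)}$ and the following property. For every DNF $g$ with at most $2^L$ terms on $N=\lceil L^{3/2}\rceil$ variables, given independent uniform examples of $g$ and a further uniform point $y$, it predicts $g(y)$ with probability at least $0.95$.

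**Proof.** *The target.* Put $b=10\lceil\log M\rceil$, $n=N+b$ and $p=L/(8n)$. Then $b\ge10L$ and $n\le2L^{3/2}$. Choose a $b\times n$ matrix $\Gamma$ over $\mathbb F_2$ whose entries are independently 1 with probability $p$. Let $K$ be its kernel, whose elements we call codewords.

The probability that some row has weight above $L$ is at most $b(e/8)^L=o(1)$. A fixed vector of weight $w$ lies in $K$ with probability
$$\Big(\frac{1+(1-2p)^w}2\Big)^b\le\begin{cases}e^{-0.4pwb}\le e^{-w\sqrt L/4},&1\le w<1/p,\\[2pt]0.6^b\le M^{-7},&w\ge1/p.\end{cases}\tag{5.1}$$
By a union bound, with probability $1-o(1)$ no nonzero codeword has weight below $1/p$. Call $\Gamma$ *good* if this holds and all rows have weight at most $L$.

Since $\dim K\ge N$, we can find a set $I$ of $N$ coordinates onto which $K$ projects surjectively. Define
$$f(x)=g(x_I)\ \vee\ [\Gamma x\ne0].$$
For good $\Gamma$, this is a DNF with at most $(b+1)2^L\le4^L$ terms. Outside $K$ its value is 1. By linear algebra, a uniform example of $g$ can be extended to a uniform codeword with known label.

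*The walk.* We simulate the walk whose steps choose a uniform coordinate and replace it by a fresh fair bit. Deleting the steps that do not move, and inserting holds with probability $1/(n+1)$, turns it into the uniform random walk seen by the learner.

Start at a labelled codeword and divide the walk into rounds. A round consists of a *window* of $n^2$ steps, followed by further steps until the walk is in $K$.

Given a fresh uniform codeword $c$, we generate a round as follows. First generate an auxiliary round from the current position, and let $e$ be its endpoint. Then add $(c\oplus e)_i$ to every fresh bit that was drawn for coordinate $i$.

The vector $c\oplus e$ is uniform on $K$ and independent of the auxiliary round. The modified bits are therefore still independent and fair, and they generate a genuine walk. If the window refreshes every coordinate, then all positions from the end of the window onward are translated by the codeword $c\oplus e$. The modified round then ends at the same time as the auxiliary round, and it ends at $c$.

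We abort a round in any of three cases:

- the window misses a coordinate;
- the modified window visits a codeword other than the round's starting point;
- $c$ equals the starting point.

Otherwise all labels before the arrival at $c$ are known.

Consider $J=100M$ rounds. In one round, the first and third cases have probability at most $ne^{-n}$ and $2^{-N}$. For the second case, translate the starting point to 0, so that the walk is independent of $\Gamma$. By (5.1), the probability that $\Gamma$ is good and the window visits a nonzero codeword is at most $n^2M^{-7}$. The total probability of a bad $\Gamma$ or an abort is thus $o(1)$.

From any position, $n^2$ steps end in $K$ with probability at least $2^{-b-1}$. The expected simulation time, including the learner's computation, is therefore $M^{O(1)}$. We cut the simulation off at 100 times this bound.

*The prediction.* Choose $i$ uniformly from $\{1,\dots,J\}$. Use labelled examples for the starting point and the first $i-1$ rounds, and use a codeword extending $y$ for round $i$. Output the learner's prediction on arrival at that codeword.

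In the genuine walk, with probability at least $0.99$ the learner errs on at most $M$ of the $J$ arrivals. Our prediction is wrong with probability at most $0.01+M/J+0.01+o(1)\le0.05$. □

A DNF with $4^L$ terms is read-$4^L$. A learner whose mistakes and time per trial are $n^{O(1)}r^{o(\log\log r)}$ therefore satisfies the hypothesis of Theorem 3 with $M=L^{o(L)}$. Every $L$-junta has a DNF with at most $2^L$ terms, so we obtain the following.

**Corollary 2.** Assume that $L$-juntas on $\lceil L^{3/2}\rceil$ variables cannot be predicted with probability $0.95$ from uniform examples in time $L^{o(L)}$. Then no URWOnline learner for read-$r$ DNF has both mistake bound and time per trial $n^{O(1)}r^{o(\log\log r)}$, with confidence $0.99$.

The assumption is unproved. For these parameters, exhaustive search and the bounds of [MOS04, V15] all give time $L^{\Theta(L)}$.

# Chapter 6. Open Questions

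Our learner uses the long stretches of correct predictions both to collect data and to compute. Is read-twice DNF learnable with polynomially many mistakes by a conservative learner?

The walk enters our proof through the boundary sets and the noisy pairs. Does the bound of Theorem 1 hold in the UROnline model for constant $r$?

It would also be useful to bring the exponent of $n$ close to the one that [Be09] obtains for read-once formulas.

# Appendix A

**Proof of Lemma 2.** A *move* is a trial at which the input changes. Moves flip independent uniform coordinates, and the expected wait for a move is at most two trials.

Following [BMOS03], define a *refresh step* by tossing a fair coin. On heads, wait for the next move and call its coordinate refreshed. On tails, call a uniformly random coordinate refreshed without advancing the walk. A refresh step thus chooses a uniform coordinate and replaces it by an independent fair bit.

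Now proceed as follows.

1. Make refresh steps until every coordinate has been refreshed.
2. Take one move, and call the resulting point $x$.
3. Draw $u\sim\mathrm{Bin}(n,1/d)$. Make refresh steps until $u$ distinct coordinates have been refreshed, and call the resulting point $y$.
4. Take one more move. If the moves in steps 2 and 4 both flipped coordinate $j$, output the sample. Otherwise start again.

After step 1, the position is uniform and independent of the past. The same is therefore true of $x$. By symmetry, the set refreshed in step 3 contains each coordinate independently with probability $1/d$. Hence $(x,y)$ is a noisy pair.

The condition in step 4 has probability $n^{-2}$ and is independent of $(x,y)$. When it holds, the labels of all four required points have been observed.

By the coupon collector bound, the expected remaining time from any intermediate state is at most some $t_1=s^{O(1)}$. Applying Markov's inequality to successive blocks of $2t_1$ steps shows that the time exceeds $4st_1$ with probability at most $2^{-2s}$. □
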